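# A weighted Bézout inequality and the number of transition states of Lennard-Jones clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of enclosing all transition states (index-1 saddle points) is at least their number. For a cluster of $N$ atoms this number is believed to be at most exponential in $N$, whereas Bézout's theorem gives $\exp O(N\log N)$. We prove a Bézout inequality for holomorphic maps whose components are bounded by one on the unit polydisc of $\mathbb C^n$. Weight each nonsingular zero in the polydisc of radius $1/2$ by $\prod_j(1+\log^+(1/\sigma_j))^{-1}$, where the $\sigma_j$ are the singular values of the Jacobian. Then the total weight is at most $210^n$. We deduce that a Lennard-Jones cluster has at most exponentially many nondegenerate minima and transition states whose nonzero Hessian eigenvalues have moduli bounded below in geometric mean. For clusters of diameter $O(N^{1/3})$ we prove that very small eigenvalues are rare. Such clusters therefore have at most $\exp O(N(\log N)^{1/5})$ nondegenerate stationary points whose nonzero eigenvalues exceed $\exp(-N^K)$ in modulus, for fixed $K$. The exponential bound with no restriction on the spectrum remains open.

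**Keywords** Global optimization · Transition states · Bézout inequality · Lennard-Jones clusters · Density of states

## 1 Introduction

Our subject is the following question. Given an analytic function of many variables, how many of its critical points can be minima or transition states (TSs)? Deterministic methods such as those of Westerberg and Floudas [16] and Nerantzis and Adjiman [11] enclose every TS in a box, so the answer limits how well they can scale.

The standard example is the Lennard-Jones energy
$$E(x)=\sum_{i<j}\varphi(x_i-x_j),\qquad \varphi(y)=|y|^{-12}-2|y|^{-6},\qquad x_1,\dots,x_N\in\mathbb R^3 .$$
Stillinger [13] argued that the number of geometrically distinct minima of an atomic system grows exponentially with $N$. Doye and Wales [6] gave the corresponding argument for TSs. These arguments treat the system as a union of independent subsystems. The law is used to interpret numerical enumerations [15], but we know of no proof of the upper bound for $E$. Every atom interacts with every other, and Bézout's theorem, applied after clearing denominators, gives $\exp O(N\log N)$.

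One would like to use the weakness of the distant interactions instead of their algebraic degree. This leads to the transcendental Bézout problem. Cornalba and Shiffman [4] showed that the size of a holomorphic map does not bound its number of zeros. Bounds can be recovered when the Jacobian is not too small, as in Li and Taylor [10], or when zeros are counted coarsely, as in Buhovsky et al. [3]. Those results concern a fixed dimension. Here the dimension grows, and a cluster has soft and stiff modes at the same time.

The signs of the Hessian eigenvalues do not bound the count either. The function $e^x\cos y-x$ has Hessian eigenvalues $\pm e^x$ and a TS at every $(0,2\pi k)$. Thus the uniqueness statement of [11, Theorem 5.1] needs its hypothesis to hold for the whole interval Hessian, which is how it is used there.

We prove an inequality in which each Hessian eigenvalue $\lambda$ plays the role of an equation of degree $1+\log^+(1/|\lambda|)$, at a constant cost per variable (Theorem 3.1). The resulting count is optimal up to a factor $C^n$. Table 1 lists the consequences for clusters. Its last two rows also rely on a bound for the number of soft modes of a Lennard-Jones Hessian (Theorem 6.1).

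**Table 1** Bounds on the number of nondegenerate stationary points of $E$, up to congruence. The $\lambda_j$ are the moduli of the nonzero Hessian eigenvalues, and $0<\delta\le1$. The constant $C$ may depend on $\kappa$, $K$ and $\rho_0$.

| Stationary points | Spectral restriction | Bound |
|---|---|---|
| Minima and TSs of any shape | $\sum_j\log(1+\log^+(1/\lambda_j))\le KN$ | $C^N$ |
| Minima and TSs of any shape | Geometric mean of the $\lambda_j$ at least $\delta$ | $(C\log(e/\delta))^{3N}$ |
| Any index, diameter at most $\kappa N^{1/3}$ | $\min_j\lambda_j\ge\exp(-N^K)$ | $\exp(CN(\log N)^{1/5})$ |
| The same, with all distances at least $\rho_0>0$ | $\min_j\lambda_j\ge\exp(-N^K)$ | $(\log N)^{CN}$ |

Section 2 fixes notation. The Bézout inequality is proved in Sect. 3 and used in Sect. 4 to analyse a new regional test. Clusters are counted in Sect. 5 and their soft modes are bounded in Sect. 6. Section 7 states what is left open.

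## 2 Preliminaries

We write $\mathbb D=\{z\in\mathbb C^n:\|z\|_\infty<1\}$ and $\log^+=\max(\log,0)$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\|\cdot\|$ is the Euclidean or spectral norm. The index of a real symmetric matrix is its number of negative eigenvalues. The letter $C$ denotes constants that are independent of $n$ and $N$ and may change from line to line.

**Definition 2.1** (*Spectral degree*) The spectral degree of a nonsingular $n\times n$ matrix $A$ is
$$d(A)=\prod_{j=1}^n\Big(1+\log^+\frac1{\sigma_j(A)}\Big).$$

If $\nu(A,t)$ is the number of singular values below $e^{-t}$, then
$$\log d(A)=\int_0^\infty\frac{\nu(A,t)}{1+t}\,dt. \tag{1}$$
The inequality of arithmetic and geometric means gives
$$d(A)\le\Big(1+\frac1n\sum_j\log^+\frac1{\sigma_j(A)}\Big)^n. \tag{2}$$

**Lemma 2.2** *We have $d(AB)\le2^nd(A)d(B)$.*

*Proof* The inequalities $\|Bv\|\ge e^{-t}\|v\|$ and $\|ABv\|\ge e^{-t}\|Bv\|$ hold together on a subspace of codimension at most $\nu(A,t)+\nu(B,t)$. Hence $\nu(AB,2t)\le\nu(A,t)+\nu(B,t)$. Integrate against $dt/(1+t)$ and use $1+s\le2(1+s/2)$. □

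**Definition 2.3** (*Nondegenerate stationary point*) A stationary point $x$ of $E$ is nondegenerate if its atoms are not collinear and $\nabla^2E(x)$ has rank $3N-6$. We then write $d(x)$ for the spectral degree of the diagonal matrix of its nonzero eigenvalues.

For such a point $N\ge3$, and the kernel consists of the infinitesimal rigid motions. Stationary points of $E$ are always counted up to isometries of $\mathbb R^3$ and relabelling of atoms.

## 3 A weighted Bézout inequality

**Theorem 3.1** (Weighted Bézout inequality) *Let $F:\mathbb D\to\mathbb C^n$ be holomorphic, with $|F_i|\le1$ for every $i$. Then*
$$\sum_a\frac1{d(F'(a))}\le210^n,$$
*where the sum is over the nonsingular zeros $a$ of $F$ with $\|a\|_\infty\le1/2$.*

The proof estimates an interpolation determinant in two ways, a device from number theory (Bombieri and Pila [1], Laurent [9]). We adapt the interpolation conditions at each zero to its singular values. Two lemmas allow this to be done using only permutations of the coordinates.

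Let $w_1\le\dots\le w_n$ be positive weights. Call $j$ a *break* if $w_j<w_{j+1}$ or $j=n$, and list the breaks as $j_1<j_2<\cdots$. Write $\Delta_j$ for the $j$th leading principal minor of an $n\times n$ matrix $J$.

**Lemma 3.2** *The rows and columns of a nonsingular $J$ can be reordered so that, for every $k$,*
$$|\Delta_{j_k}|\ge2^{-kn}\sigma_1(J)\cdots\sigma_{j_k}(J).$$

*Proof* Suppose the first $p=j_{k-1}$ rows and columns have been chosen, with $j_0=0$ and $\Delta_0=1$. Let $S$ be the Schur complement of this block. Since $S^{-1}$ is a submatrix of $J^{-1}$, we have $\sigma_i(S)\ge\sigma_{p+i}(J)$.

Put $q=j_k-p$. The matrix of $q\times q$ minors of $S$ has norm $\sigma_1(S)\cdots\sigma_q(S)$ and order at most $2^n$. Some minor therefore has modulus at least $2^{-n}$ times this norm. Place its rows and columns next. Then $\Delta_{j_k}$ is $\Delta_p$ times that minor. □

For $T>0$ put
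$$\mathcal A=\Big\{\alpha\in\mathbb Z_{\ge0}^n:\sum_jw_j\alpha_j\le T\Big\},\qquad s_j=\sum_{\alpha\in\mathcal A}\alpha_j,\qquad s_{n+1}=0.$$
The volume and centroid of a simplex give, as $T\to\infty$,
$$|\mathcal A|\sim\frac{T^n}{n!\prod_jw_j},\qquad s_j\sim\frac{|\mathcal A|\,T}{(n+1)w_j}. \tag{3}$$
By symmetry, $s_j=s_{j+1}$ unless $j$ is a break. We take $T$ so large that $s_j>s_{j+1}$ at every break.

**Lemma 3.3** *Let $M(J)$ be the matrix indexed by $\mathcal A$ whose $(\alpha,\gamma)$ entry is the coefficient of $z^\gamma$ in $(Jz)^\alpha$. Then*
$$\det M(J)=\prod_j\Delta_j^{\,s_j-s_{j+1}}.$$

*Proof* Both sides are polynomials in $J$. We may therefore assume $J=LU$, with $L$ unit lower triangular and $U$ upper triangular.

Replacing a variable in a monomial by an earlier variable does not increase its weight. Hence $(Lz)^\alpha$ involves only exponents in $\mathcal A$, and $M(J)=M(L)M(U)$. Both factors are triangular when exponents are ordered by $\sum_jj\alpha_j$. Their determinants are $1$ and $\prod_jU_{jj}^{s_j}$. Finally, $U_{jj}=\Delta_j/\Delta_{j-1}$. □

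*Proof of Theorem 3.1* Fix a finite nonempty set $Z$ of the zeros in question. For $a\in Z$, let $w_j(a)$ be the least power of two that is at least $1+\log^+(1/\sigma_j(F'(a)))$. It suffices to prove
$$W:=\sum_{a\in Z}\prod_jw_j(a)^{-1}\le105^n .$$

At each $a$, order the components of $F$ and the coordinates by applying Lemma 3.2 to $F'(a)$. Let $\mathcal A_a$ be the corresponding set of exponents. Choose polynomials $q_a$ with $q_a(a)=1$ and $q_a(b)=0$ for all other $b\in Z$.

Form a square matrix $X$ whose rows and columns are indexed by the pairs $(a,\alpha)$ with $\alpha\in\mathcal A_a$. Its entry in row $(a,\alpha)$ and column $(b,\gamma)$ is the Taylor coefficient of $(z-b)^\gamma$ in $q_aF^\alpha$. Here $F^\alpha$ uses the ordering at $a$, and $(z-b)^\gamma$ uses the ordering at $b$. By (3), the order $r$ of $X$ satisfies
$$r\sim WT^n/n!. \tag{4}$$
We let $T\to\infty$ with everything else fixed.

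*Lower bound.* An entry vanishes if $|\gamma|<|\alpha|$, or if $|\gamma|=|\alpha|$ and $a\ne b$. Thus $X$ is block triangular and
$$\det X=\prod_{a\in Z}\det M(F'(a)).$$
For a fixed $a$, Lemmas 3.2 and 3.3 and summation by parts give
$$\log|\det M(F'(a))|\ge\sum_js_j\log\sigma_j-n\log2\sum_ks_{j_k}.$$
We have $\log\sigma_j\ge-w_j$ and $w_{j_k}\ge2^{k-1}$. Using (3) and summing over $a$, we obtain
$$\log|\det X|\ge-(1+2\log2+o(1))\,rT. \tag{5}$$

*Upper bound.* Expand each $q_aF^\alpha$ in monomials $z^\beta$ about the origin. Its coefficients are bounded by $Q=\max_a\sup_{\mathbb D}|q_a|$. By Cauchy's inequality on the polydisc of radius $1/4$ about $b$, the coefficient of $(z-b)^\gamma$ in $z^\beta$ has modulus at most $4^{|\gamma|}(3/4)^{|\beta|}$. Also $|\gamma|\le T$. The Cauchy–Binet formula, which converges absolutely here, gives
$$|\det X|\le(r!)^2Q^r4^{rT}\sum_{\mathcal B}(3/4)^{\sum_{\beta\in\mathcal B}|\beta|},$$
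where $\mathcal B$ ranges over the sets of $r$ distinct exponents.

At most $(k+n)^n/n!$ exponents have degree at most $k$. By (4), at least half the members of any $\mathcal B$ therefore have degree at least $(1/2+o(1))TW^{1/n}$. Consequently
$$\Theta:=\min_{\mathcal B}\sum_{\beta\in\mathcal B}|\beta|\ge(1/4+o(1))\,rTW^{1/n}.$$
The sum over $\mathcal B$ is at most $(3/4)^{\Theta/2}\big(\sum_\beta(3/4)^{|\beta|/2}\big)^r$. Since $\log r=o(T)$,
$$\log|\det X|\le\Big(\log4-\tfrac18\log\tfrac43\cdot W^{1/n}+o(1)\Big)rT. \tag{6}$$
Comparing (5) and (6) gives $W^{1/n}\le8(1+4\log2)/\log(4/3)<105$. □

Call a function $f$ *normalized* if it is holomorphic on $\mathbb D$, real at real points, and satisfies $|\partial f/\partial z_i|\le1$ for every $i$. This bounds each force separately, so $f$ itself may be of order $n$.

**Corollary 3.4** (Sharp count) *Let $e^{-2\pi}\ge\delta_1\ge\dots\ge\delta_n>0$ and $\Pi=\prod_j\log(e/\delta_j)$. A normalized function has at most $210^n\Pi$ critical points in $[-1/2,1/2]^n$ with $\sigma_j(\nabla^2f)\ge\delta_j$ for all $j$. Some normalized function has at least $14^{-n}\Pi$ TSs with this property.*

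*Proof* The upper bound is Theorem 3.1. For the lower bound put $m_j=\lfloor\log(1/\delta_j)/(2\pi)\rfloor$ and $k_j=2\pi m_j$, and take
$$f(z)=-\sum_jk_j^{-1}e^{-k_j}\cos(k_jz_j).$$
The $j$th summand has at least $m_j$ minima and $m_j$ maxima in $[-1/2,1/2]$. At these points its second derivative has modulus $k_je^{-k_j}\ge\delta_j$. Choose a maximum in the first coordinate and minima in the others, and note that $\log(e/\delta_j)\le14m_j$. □

## 4 The determinant test

The regional tests of [11] use the inertia of the Hessian. We add a test based on a regularized determinant, for which Theorem 3.1 bounds the size of the search tree.

Let $f$ be normalized and $0<\delta\le1$. A *target* is a critical point in $[-1/4,1/4]^n$ with $|\det\nabla^2f|\ge\delta^n$. Its smallest eigenvalue in modulus may be exponentially small in $n$. We assume exact evaluations.

---

**Algorithm 1** Subdivision with the determinant test

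1. Divide $[-1/4,1/4]^n$ into cubes of half-width $\varepsilon=1/32$.
2. Fathom a cube with centre $c$ if $\|\nabla f(c)\|_\infty>4\varepsilon$, or if $|\det(\nabla^2f(c)+32\mathrm i\varepsilon I)|<(\delta/2)^n$.
3. If $\varepsilon<(\delta/4)^n/8$, return the remaining cubes. Otherwise bisect them in every coordinate, halve $\varepsilon$ and go to step 2.

---

**Theorem 4.1** *Algorithm 1 examines at most $(C/\delta^3)^n$ cubes, where $C$ is absolute. Every target lies in a returned cube. It is the only critical point of that cube, and its index is that of the Hessian at the centre.*

*Proof* Put $J=\nabla^2f$. For $\|z\|_\infty\le3/4$, Cauchy's inequality bounds the absolute row sums of $J(z)$ by $4$. As $J$ is symmetric, $\|J(z)\|\le4$. A second application gives
$$\|J(z)-J(z')\|\le16\|z-z'\|_\infty$$
on the polydisc of radius $1/2$.

Put $p=32\varepsilon$. Since $J(c)$ is real and symmetric, $\|(J(c)+\mathrm ipI)^{-1}\|\le1/p$. Hence, for complex $z$ with $\|z-c\|_\infty\le\varepsilon$,
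$$2^{-n}\le\frac{|\det(J(z)+\mathrm ipI)|}{|\det(J(c)+\mathrm ipI)|}\le2^n. \tag{7}$$
At a target, $|\det(J+\mathrm ipI)|\ge|\det J|\ge\delta^n$. So no cube containing a target is fathomed.

Suppose $M$ cubes survive at some level. The open complex polydiscs of radius $\varepsilon$ about their centres are disjoint. On their union, the map $G(z)=\nabla f(z)+\mathrm ipz$ satisfies
$$\|G\|_\infty\le16\varepsilon,\qquad\|G'\|\le5,\qquad|\det G'|\ge(\delta/4)^n.$$
Apply Theorem 3.1 and (2) to $(G-v)/5$. This shows that $G$ takes each value $v$ at most $(210\log(20e/\delta))^n$ times on the union. The change of variables formula in $\mathbb C^n$ now gives
$$M(\pi\varepsilon^2)^n(\delta/4)^{2n}\le(256\pi\varepsilon^2)^n(210\log(20e/\delta))^n .$$
Thus $M\le(C\delta^{-2}\log(e/\delta))^n$. There are $O(n\log(e/\delta))$ levels and each cube has $2^n$ children, which proves the count.

At a target $x$ we have $\sigma_n(J(x))\ge4(\delta/4)^n$. At the last level this exceeds $32\varepsilon$. Every average of Hessians over the cube is within $32\varepsilon$ of $J(x)$, so it is nonsingular and has the same index. Integrating $J$ along a segment from $x$ excludes a second critical point. □

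## 5 Lennard-Jones clusters

**Theorem 5.1** *Let $\mathcal S$ be either*

*(a) the set of nondegenerate stationary points of $E$ of index at most one, or*

*(b) the set of those of any index and diameter at most $\kappa N^{1/3}$.*

*Then $\sum_{x\in\mathcal S}1/d(x)\le C^N$. The constant is absolute in case (a) and depends only on $\kappa$ in case (b).*

No lower bound on interatomic distances is assumed. To control close pairs, put $r_{ij}=|x_i-x_j|$ and
$$h_i=1+\sum_{j\ne i}(r_{ij}^{-12}+r_{ij}^{-6}).$$
Then $r_{ij}\ge h_i^{-1/12}$.

**Lemma 5.2** *At any stationary point, $\sum_ih_i\le CN$. For $t\ge1$, all but $CN/t$ atoms have $h_i\le t$, and the principal submatrix of $\nabla^2E$ on these atoms has norm at most $Ct^{7/6}$.*

*Proof* Stationarity under dilation gives $\sum r_{ij}^{-12}=\sum r_{ij}^{-6}=-E(x)$. The Lennard-Jones potential is stable: $E\ge-CN$ for all configurations [12, Sect. 3.2]. This proves the first two claims. The $i$th block row of the Hessian has sum of norms at most $C\sum_j(r_{ij}^{-14}+r_{ij}^{-8})\le Ch_i^{7/6}$, which proves the last. □

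**Lemma 5.3** *For configurations in $\mathcal S$ with an atom at the origin, the set of occupied unit lattice cubes has at most $C^N$ possible values.*

*Proof* In case (b) this set is a subset of a fixed collection of $CN$ cubes.

In case (a), join two atoms if their distance is at most $2$, and suppose there are $m$ connected components. For $t\in\mathbb R^m$, translate component $l$ by $t_l$ along one coordinate axis. The Hessian induces a quadratic form in $t$ that is nonnegative on a hyperplane. The sum of the forms for the three axes is therefore nonnegative on a subspace of codimension at most three.

If $l(i)$ is the component of atom $i$, that sum is
$$\sum_{i<j}(t_{l(i)}-t_{l(j)})^2\,(132r_{ij}^{-14}-60r_{ij}^{-8}).$$
It is negative unless $t$ is constant. Hence $m\le4$.

The projection of the atoms on an axis has no gap longer than $1$. Otherwise all forces across the gap would be attractive and could not balance. So all atoms lie in $[-N,N]^3$. The occupied cubes can now be listed by at most four walks with at most $2N$ steps in total, each step having $125$ possibilities. The starting cubes and the lengths of the walks have polynomially many possibilities. □

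*Proof of Theorem 5.1* We represent the members of $\mathcal S$ as critical points of at most $C^N$ normalized functions.

*Removing rigid motions.* Put $x_1=0$. Choose $x_2=(a,0,0)$ farthest from the origin, and then $x_3=(b,c,0)$ farthest from the first axis. Freeze the six coordinates just set to zero, and let $n=3N-6$.

Consider a rigid motion $v_i=v_1+\omega\times x_i$. Its frozen coordinates are
$$v_1,\qquad v_{1,2}+a\omega_3,\qquad v_{1,3}-a\omega_2,\qquad v_{1,3}+c\omega_1-b\omega_2 .$$
Since $|b|\le|a|$, they control $|v_1|$, $|a\omega_2|$, $|a\omega_3|$ and $|c\omega_1|$. By the choice of $x_2$ and $x_3$, these control every $|v_i|$. Thus $\|v\|\le C\sqrt N\,\|v_{\rm frozen}\|$. It follows that a unit vector with zero frozen coordinates has distance at least $1/(C\sqrt N)$ from the kernel of the Hessian.

Write $\nabla^2E=Q\Lambda Q^T$, where $Q$ has $n$ orthonormal columns and $\Lambda$ contains the nonzero eigenvalues. The Hessian in the free coordinates is $H_0=B^T\Lambda B$, where $B$ is the restriction of $Q^T$ to those coordinates. All but six singular values of $B$ equal one, and the rest are at least $1/(C\sqrt N)$. Hence $H_0$ is nonsingular, and Lemma 2.2 gives
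$$d(H_0)\le C^Nd(x). \tag{8}$$

*Local coordinates.* Let $2^{k_i}$ be the least power of two that is at least $h_i^2$. Put $\rho_i=\epsilon_02^{-k_i}$, for a small absolute constant $\epsilon_0$. By Lemma 5.2, $\sum_ik_i\le CN$. Round $x_i$ to a nearest point $y_i$ of $(\rho_i/2)\mathbb Z^3$, and set
$$f(z)=E(y_1+\rho_1z_1,\dots,y_N+\rho_Nz_N),$$
with the frozen coordinates omitted. Then $x$ corresponds to a critical point of $f$ in $[-1/4,1/4]^n$.

On $\mathbb D$, each interatomic vector differs from $x_i-x_j$ by at most $5\epsilon_0r_{ij}$. The sum of the squares of its complex coordinates therefore has modulus at least $r_{ij}^2/2$. So $f$ is holomorphic, and its derivatives with respect to atom $i$ are bounded by
$$C\rho_i\sum_j(r_{ij}^{-13}+r_{ij}^{-7})\le C\rho_ih_i^{13/12}\le1 .$$
Thus $f$ is normalized.

Its Hessian at the critical point is $DH_0D$, where $D$ is diagonal with entries $\rho_i$. We have $d(D)\le\prod_i(C+k_i)^3\le C^N$. Lemma 2.2 and (8) give
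$$d(DH_0D)\le C^Nd(x). \tag{9}$$

*Counting the functions.* The data $(k_i,y_i)_{i\le N}$ determine $f$. Label atoms $4,\dots,N$ in the lexicographic order of their unit cubes. Given the set of occupied cubes, there are then at most $4^NN^3$ assignments of atoms to cubes.

There are at most $C^N$ sequences $(k_i)$. Given $k_i$ and the cube of atom $i$, there are at most $C8^{k_i}$ choices of $y_i$. With Lemma 5.3, this leaves at most $C^N$ functions. Different members of $\mathcal S$ with the same data give different critical points. Apply Theorem 3.1 to each gradient and use (9). □

**Corollary 5.4** (Exponential bound) *At most $(Ce^K)^N$ members of $\mathcal S$ satisfy $\log d(x)\le KN$. For $0<\delta\le1$, at most $(C\log(e/\delta))^{3N}$ members have nonzero Hessian eigenvalues whose moduli have geometric mean at least $\delta$.*

*Proof* The first claim is immediate. For the second, let $\lambda_j$ be the moduli of the nonzero eigenvalues. By Lemma 5.2, at most $CN/t$ of them exceed $Ct^{7/6}$, for every $t\ge1$. Hence $\sum_j\log^+\lambda_j\le CN$. The hypothesis then gives
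$$\sum_j\log^+(1/\lambda_j)\le(3N-6)\log(1/\delta)+CN .$$
Now use (2). □

In the harmonic approximation, the second condition says that the vibrational entropy per atom is bounded above. The first is much weaker. For suitable $K$ it permits $N/\log N$ eigenvalues as small as $e^{-N}$, and any fixed number as small as $\exp(-e^N)$.

## 6 Soft modes of compact clusters

We now bound the number of small eigenvalues instead of assuming a bound. The next theorem uses the exact form of the off-diagonal blocks of the Hessian. The diagonal blocks only need to be bounded.

**Theorem 6.1** (Few soft modes) *For every $C_1$ there is a $C$ with the following property. Let $x_1,\dots,x_M$ lie in a ball of radius $R$ and have mutual distances at least $\rho\in(0,1]$. Let $H$ be a real symmetric $3M\times3M$ matrix with off-diagonal blocks $-\nabla^2\varphi(x_i-x_j)$ and $\|H\|\le C_1\rho^{-14}$. If $C\le L\le\sqrt R$, then $H$ has at most*
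$$C\,\frac{(R/\rho)^3}{\log L}$$
*eigenvalues in $[-e^{-L},e^{-L}]$.*

For local operators, bounds of this kind are due to Craig and Simon [5] and Bourgain and Klein [2]. Our proof uses complex wave vectors, as in Thomas's argument for periodic operators [14]. The points here are not periodic, and the kernel decays too slowly for exponential weights. We first remove a thin shell of frequencies, which costs little rank. We then continue the matrix around a loop that encloses branch points of its symbol.

*Proof* **Step 1: Rescaling.** Centre the ball at the origin. Put $\tau=C_0/\rho$, $y_i=\tau x_i$ and $R'=\tau R$, where $C_0\ge2$ will be chosen in terms of $C_1$. Replace $H$ by $\tau^{-14}H$, which can only increase the number of eigenvalues being counted.

The $y_i$ are now $C_0$-separated, $M\le CR'^3$, and $\|H\|\le C_1C_0^{-14}$. The off-diagonal blocks are $K(y_i-y_j)$, where
$$K=-\nabla^2(|y|^{-12}-b|y|^{-6}),\qquad b=2\tau^{-6}\in(0,1).$$

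In $\mathbb R^3$, the finite part of $|y|^{-s}$ has Fourier transform
$$\pi^{3/2}2^{3-s}\frac{\Gamma((3-s)/2)}{\Gamma(s/2)}|\xi|^{s-3}$$
for $s=6,12$ [7]. Since $\Gamma(-9/2)<0<\Gamma(-3/2)$, there are absolute constants $c_1,c_2>0$ such that
$$K(y)=\int P(\xi)e^{\mathrm i\xi\cdot y}d\xi,\qquad P(\xi)=-(c_1|\xi|^9+c_2b|\xi|^3)\,\xi\xi^T, \tag{10}$$
as distributions away from $y=0$.

For an integrable matrix function $Q$, let $\mathcal M[Q]$ have blocks $\int Q(\xi)e^{\mathrm i\xi\cdot(y_i-y_j)}d\xi$, including on the diagonal. If $Q\succeq0$, then $\mathcal M[Q]\succeq0$.

**Step 2: Removing a shell.** Put $\zeta(\xi)=-\xi_1+\mathrm i(\xi_2^2+\xi_3^2)^{1/2}$ and
$$S=\{\xi:|\zeta(\xi)-\mathrm i|<1\}.$$
This solid is obtained by rotating a unit disc about a tangent line. Let $\eta=C_2/\log L<1/10$, where $C_2\ge1$ is fixed in Step 5.

Choose a smooth cutoff $0\le\chi\le1$ that equals one within distance $3\eta$ of $\partial S$ and vanishes beyond distance $4\eta$. Its derivatives of order $k$ can be taken to be $O(\eta^{-k})$. For real $|t|<\eta$, define
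$$A(t)=U_tHU_t^*-\mathcal M[\chi P(\cdot+te_1)], \tag{11}$$
where $U_t$ is the diagonal unitary matrix with blocks $e^{-\mathrm ity_{i,1}}I_3$.

We claim that the last term in (11) is within $e^{-L}$ of a matrix of rank at most
$$r=\lceil C\eta R'^3\rceil .$$
Cover the support of $\chi$ by $C\eta^{-2}$ disjoint cubes of side $\eta$. On a cube with centre $\xi_0$, write
$$e^{\mathrm i\xi\cdot y_i}=e^{\mathrm i\xi_0\cdot y_i}e^{\mathrm i(\xi-\xi_0)\cdot y_i},$$
and replace the second factor by its Taylor polynomial of degree $p=\lceil8\eta R'\rceil$. The error is at most $e^{-\eta R'}$. Each cube then contributes rank at most $Cp^3$, so the total rank is at most $r$.

The total error in norm is at most $CMe^{-\eta R'}$. This is below $e^{-L}$ for large $L$, because $R'\ge L^2$ and $\eta\ge1/\log R'$.

**Step 3: Continuation around a loop.** Go once around the circle $|t-\mathrm i|=1$, starting and ending at $0$. Cover this path by a chain of at most $C/\eta$ discs of radius $\eta$ centred on it, with consecutive centres at most $\eta/6$ apart. The first and last discs are centred at $0$. Consider
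$$q(\xi,t)=(\xi_1+t)^2+\xi_2^2+\xi_3^2=(t-\zeta(\xi))(t-\overline{\zeta(\xi)}).$$
If $\operatorname{dist}(\xi,\partial S)>2\eta$, both factors have modulus at least $\eta$ on every disc. The square root of $q$ that is positive for real $t$ in the first disc therefore continues along the chain. So does
$$P_t(\xi)=-(c_1q^4+c_2bq)\sqrt q\;(\xi+te_1)(\xi+te_1)^T .$$
At the end of the loop, $P_0$ has changed sign exactly for those $\xi$ that lie in $S$.

By (10) and integration by parts, an off-diagonal block of (11), with $y=y_i-y_j$, equals
$$|y|^{-16}\int\Delta_\xi^8\big[(1-\chi)P_t\big]\,e^{\mathrm i\xi\cdot y}d\xi . \tag{12}$$
The integrand is bounded by $\eta^{-C}(1+|\xi|)^{-5}$ throughout the chain. Thus (12) continues holomorphically and is bounded by $\eta^{-C}|y|^{-16}$.

A diagonal block of (11) equals
$$H_{ii}-G(t)+\int_{|\xi|<10}(1-\chi)P_t\,d\xi,\qquad G(t)=\int_{|\xi|<10}P(\xi+te_1)\,d\xi . \tag{13}$$
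In polar coordinates about $-te_1$, the function $G(t)$ is an integral over unit vectors $\omega$ of a polynomial in
$$t\omega_1+\sqrt{100-t^2(1-\omega_1^2)} .$$
Hence $G$ extends to a single-valued bounded holomorphic function on $|t|<3$.

We conclude that $A(t)$ continues along the chain. Summing over block rows and columns gives $\|A(t)\|\le\Lambda:=\eta^{-C}$. By (12) and (13), its value at the end of the loop is
$$A_{\rm end}=H+\mathcal M[Q]-\mathcal M[\chi P],\qquad Q=-2(1-\chi)\mathbf 1_SP\succeq0 . \tag{14}$$

**Step 4: The matrix at the end of the loop.** The ball of radius $1/2$ about $(0,1,0)$ lies in $S$, and $\chi$ vanishes on it. Fix a nonzero smooth function $0\le\psi\le1$ supported in this ball. Then
$$Q\succeq Q_0:=2c_1\psi(\xi)|\xi|^9\xi\xi^T .$$
The diagonal blocks of $\mathcal M[Q_0]$ are at least $4c_0I_3$, for an absolute $c_0>0$. Its other blocks are $O(|y_i-y_j|^{-4})$.

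Choose $C_0$ so large that the off-diagonal part of $\mathcal M[Q_0]$ has norm at most $c_0$ and $\|H\|\le c_0$. Then $H+\mathcal M[Q]\succeq2c_0I$. By (14) and Step 2, all but $r$ singular values of $A_{\rm end}$ are at least $c_0$ when $L$ is large.

**Step 5: Propagation of smallness.** Let $m$ be the number of eigenvalues of $H$ in $[-e^{-L},e^{-L}]$. If $m\le2r$ we are done, so assume $m>2r$. On each disc put
$$u(t)=\sum_{j=1}^{3M-r}\log\frac{\sigma_j(A(t))}{\Lambda}\le0 .$$
This is the logarithm of the norm of an exterior power of $A(t)/\Lambda$, so it is subharmonic.

On the real diameter of the first disc, Step 2 shows that $A(t)$ has at least $m-r$ singular values not exceeding $2e^{-L}$. Hence $u\le-(m-2r)(L-1)$ there. At the end of the loop, Step 4 gives $u\ge-CM\log(1/\eta)$.

We use the following case of the two-constants theorem [8]. Let $u\le0$ be subharmonic on a disc. Suppose $u\le-a$ on a diameter, or on the concentric disc of one third the radius. Then $u\le-\gamma a$ on the concentric disc of half the radius, where $\gamma>0$ is absolute.

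Applying this along the chain gives, with an absolute constant $C_3$,
$$(m-2r)(L-1)e^{-C_3/\eta}\le CM\log(1/\eta).$$
Take $C_2\ge2C_3$, so that $e^{C_3/\eta}\le\sqrt L$. Then
$$m\le2r+CML^{-1/2}\log\log L\le CR'^3/\log L. \qquad\square$$

**Theorem 6.2** *Fix $\kappa,K\ge1$. Consider the nondegenerate stationary points of $E$ of diameter at most $\kappa N^{1/3}$ whose nonzero Hessian eigenvalues have modulus at least $\exp(-N^K)$. Their number is at most*
$$\exp\big(CN(\log N)^{1/5}\big),\qquad C=C(\kappa,K).$$
*Among them, at most $(\log N)^{CN}$ have all interatomic distances at least a fixed $\rho_0>0$, where now $C=C(\kappa,K,\rho_0)$.*

*Proof* Fix such a point $x$, and let $\nu(L)$ count its nonzero eigenvalues of modulus below $e^{-L}$. By Lemma 5.2, Theorem 6.1 applies to the atoms with $h_i\le t$, taking $\rho=t^{-1/12}$ and $R=\kappa N^{1/3}$.

The span of the eigenvectors counted by $\nu(L)$ loses at most $CN/t$ dimensions when we require its vectors to vanish on the other atoms. On the remaining subspace, the principal submatrix has norm at most $e^{-L}$. Therefore
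$$\nu(L)\le\frac{CN}t+\frac{CNt^{1/4}}{\log L}\qquad(C\le L\le N^{1/6}).$$
Taking $t=(\log L)^{4/5}$ gives $\nu(L)\le CN(\log L)^{-4/5}$ in this range.

The function $\nu$ is nonincreasing, is at most $3N$, and vanishes for $L\ge N^K$. By (1),
$$\log d(x)\le CN+CN\int_1^{\log N}s^{-4/5}ds+CN(\log N)^{-4/5}K\log N\le CN(\log N)^{1/5}.$$
Theorem 5.1(b) gives the first bound.

If all distances are at least $\rho_0$, every $h_i$ is bounded by a constant. We may then take $t$ constant and discard no atoms. This gives $\nu(L)\le CN/\log L$ and $\log d(x)\le CN\log\log N$, and the second bound follows. □

## 7 Conclusions

For normalized analytic functions, we have determined up to a factor $C^n$ the largest number of critical points, or of TSs, compatible with given lower bounds on the Hessian singular values. The same inequality shows that a determinant test encloses all critical points with $|\det\nabla^2f|\ge\delta^n$ in $[-1/4,1/4]^n$ after examining at most $(C/\delta^3)^n$ cubes.

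For the untruncated Lennard-Jones potential, the exponential upper bound holds for all nondegenerate minima and TSs of bounded vibrational entropy per atom, and under the weaker condition $\log d(x)=O(N)$. For clusters of diameter $O(N^{1/3})$, the count is $N^{o(N)}$ once eigenvalues below $\exp(-N^K)$ are excluded.

We have not proved the exponential law for all minima and TSs. By Theorem 5.1, it can fail for nondegenerate points only through configurations whose average of $\log(1+\log^+(1/|\lambda_j|))$ is unbounded. Theorem 6.1 restricts such configurations but does not exclude them. It also gives no lower bound for the softest eigenvalue.
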